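# How Many Spectral Steps Does It Take to Recover Crowdsourced Labels?

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Spectral Voting (**ISV**; Pilliat, 2025) estimates the binary labels of $d$ tasks from $n$ workers who each answer a random fraction $\lambda$ of them. When $1/\lambda\le n\le d$ and the ability matrix is isotonic up to a permutation of the workers, it attains the minimax rate $d/\lambda$, up to logarithms, by repeating a spectral step polylogarithmically many times.

In the same regime, we determine its worst-case loss after any number $r$ of steps, up to factors polynomial in $r$ and in logarithms. The loss is $\frac d\lambda(n\lambda)^{1/(r+1)}$ in the isotonic model and $\frac d\lambda(n\lambda)^{2^{-r}}$ in the bi-isotonic model. When $n\lambda$ is polynomial in $d$, the rank-one, bi-isotonic and isotonic models therefore require one, $\Theta(\log\log d)$ and $\Theta(\log d/\log\log d)$ steps. The lower bounds come from explicit matrices and hold for every admissible noise distribution. We also show that this cost is due to the spectral weights: a procedure with only two votes attains $d/\lambda$ up to logarithms.

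**Keywords:** Crowdsourcing, Isotonic, Spectral methods, Lower bounds

## 1. Introduction

A common way to aggregate crowdsourced answers is to weight the workers by a leading singular vector of the response matrix. This is natural in the model of Dawid and Skene (1979), where the matrix of abilities has rank one. When abilities depend on the task, a single singular vector may miss the workers who matter for many of the tasks.

### 1.1. Spectral Voting in Permutation-Based Models

Shah et al. (2020) assumed only that workers are ordered by ability and tasks by difficulty. In this bi-isotonic model, they showed that the minimax rate is $d/\lambda$ up to logarithms. For their spectral estimator, OBI-WAN, they obtained the rate $\frac d\lambda\sqrt{n\lambda}$.

Pilliat (2025) reached $d/\lambda$ in polynomial time, in the larger isotonic model where only the workers are ordered. The procedure, **ISV**, labels the tasks on which a spectral vote is significant, removes them, and starts again. Its guarantee requires at least of order $\log^2(nd)$ steps, and the improvement over OBI-WAN is attributed to this repetition. That analysis leaves open what a few steps achieve, and whether repetition is needed at all.

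### 1.2. Our Contributions

We answer both questions for $1/\lambda\le n\le d$. The losses below are tight up to factors polynomial in $r$ and in logarithms. The last column assumes that $n\lambda$ is polynomial in $d$.

| Ability matrix | Worst-case loss after $r$ steps | Steps needed for $\frac d\lambda\,\mathrm{polylog}(d)$ |
|---|---|---|
| Rank one | $d/\lambda$ | $1$ |
| Bi-isotonic | $\frac d\lambda(n\lambda)^{2^{-r}}$ | $(1+o(1))\log_2\log d$ |
| Isotonic | $\frac d\lambda(n\lambda)^{1/(r+1)}$ | $\Theta(\log d/\log\log d)$ |

The first row agrees with what is known for OBI-WAN. The other two are our main result. The three models share the same minimax rate up to logarithms, yet dropping the order on the tasks increases the number of steps almost exponentially. In the isotonic model and for fixed $r$, using $(n\lambda)^{o(1)}$ singular vectors per step does not change the exponent.

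Other weights avoid this cost. A majority vote, followed by one vote with weights $1/\sqrt{\text{rank}}$, attains $d/\lambda$ up to logarithms.

### 1.3. Technical Overview

Let $u_j$ be the normalized indicator of the $j$ best workers, so that $\langle u_j,u_{j'}\rangle=\sqrt{j/j'}$ for $j\le j'$. Consider a task known to the $j$ best workers, with squared signal-to-noise ratio $R$. It escapes a vote with weights $u_{j'}$ when $j$ and $j'$ differ by a factor of $R$.

Our examples use $r$ groups of decoy tasks, each of which absorbs one step, and a last group that is never labeled. Fitting these $r+1$ scales between $R/\lambda$ and $n$ gives $R^{r+1}\approx n\lambda$. If the tasks are also ordered, each decoy must dominate the next. This forces $R$ to be squared from one scale to the next, and gives $R^{2^r}\approx n\lambda$.

For the upper bounds, the difficulty is that the ability matrix may have almost no spectral gap. The empirical singular vector could then mix scales with opposite signs and vanish on the useful workers. Operator-norm perturbation bounds are too coarse to exclude this. We instead replace the resolvent of the noise by a positive diagonal matrix, which preserves the Perron–Frobenius structure.

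## 2. Problem Formulation

### 2.1. General Setting and Error Measure

We use the model of Pilliat (2025) and assume throughout that $1/\lambda\le n\le d$. We observe a mask $B$ with independent Bernoulli($\lambda$) entries and
$$Y=B\odot(M\operatorname{diag}(x^*)+E).$$
Here $x^*\in\{-1,1\}^d$ and $M\in[0,1]^{n\times d}$. The entries of $E$ are independent, centered, 1-sub-Gaussian and independent of $B$. Binary responses and standard Gaussian noise are special cases.

We call $M$ *isotonic* if its rows are totally ordered for the coordinatewise order, and *bi-isotonic* if its columns are as well. The orders are unknown. Writing $M_k$ for column $k$, the loss of $\hat x\in\{-1,0,1\}^d$ is
$$\mathcal L(\hat x)=\sum_{k=1}^d\|M_k\|^2\,\mathbf 1\{\hat x_k\ne x^*_k\}.$$
Unmarked norms are Euclidean norms for vectors and operator norms for matrices.

### 2.2. Spectral Voting with $r$ Steps

Fix $r\ge1$, $1\le q\le n$ and $\delta\in(0,1/10]$. Set
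$$T=2r,\qquad \lambda_0=\lambda/T,\qquad L=\log(qdT/\delta),\qquad \psi=T\log(dT/\delta).$$
Assign each observed entry, independently and uniformly, to one of $T$ subsamples $(B^{(\tau)},Y^{(\tau)})$. Let $Q_t$ be the set of tasks that are unlabeled before step $t$, with $Q_1=[d]$. Step $t=1,\dots,r$ of $\mathbf{ISV}_{r,q}$ is as follows.

1. Compute the $q$ leading left singular vectors of $Y^{(2t-1)}$, with the columns outside $Q_t$ set to zero.
2. For each such vector $v$ in turn, set $w_i=|v_i|\wedge\sqrt{\lambda_0}$. Give an unlabeled task $k$ the sign of $\langle w,Y_k^{(2t)}\rangle$ if
$$|\langle w,Y_k^{(2t)}\rangle|>\sqrt{2LV_k},\qquad V_k=\sum_iw_i^2B^{(2t)}_{ik}.$$

Tasks in $Q_{r+1}$ receive $\hat x_k=0$. The case $q=1$ is exactly **ISV**.

## 3. Results

### 3.1. The Loss after $r$ Steps

Below, $C$ denotes a numerical constant, which we do not optimize.

**Theorem 1 (Upper Bound)** *Let $M$ be isotonic. With probability at least $1-3\delta$, the output of $\mathbf{ISV}_{r,q}$ satisfies $\hat x_k\in\{0,x_k^*\}$ for all $k$, and*
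$$\mathcal L(\hat x)\le\psi^C\,\frac d\lambda\,(n\lambda)^{1/(r+1)}.$$
*The exponent $1/(r+1)$ can be replaced by $2^{-r}$ if $M$ is bi-isotonic, and by $0$ if $M$ has rank one.*

**Theorem 2 (Lower Bound)** *Let $\kappa=1$ if $q=1$, and $\kappa=30q$ otherwise. There is an isotonic $M$ such that, for every $x^*$ and every admissible noise distribution, the output of $\mathbf{ISV}_{r,q}$ satisfies*
$$\mathcal L(\hat x)\ge\psi^{-C}\kappa^{-r}\,\frac d\lambda\,(n\lambda)^{1/(r+1)}$$
*with probability at least $1-3\delta$. For $q=1$, there is a bi-isotonic $M$, taking at most two values, for which the same holds with exponent $2^{-r}$.*

The lower bound does not rely on abstention. For $q=1$ and standard Gaussian noise, it still holds in expectation if the remaining tasks receive the sign of the last vote (Appendix D.3).

We do not claim that the dependence on $q$ is sharp. The theorems also do not cover the variant without subsampling used in the simulations of Pilliat (2025).

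**Corollary 3** *Fix $a>0$ and a large enough constant $C'$. Let $d\to\infty$ with $n\lambda\ge d^a$ and $\delta=1/d$. Consider the least $r$ such that, uniformly over a model, **ISV** has loss at most $\frac d\lambda\log^{C'}d$ with probability at least $1-3\delta$. It equals*

- *$1$ in the rank-one model;*
- *$\log_2(\log d/\log\log d)+O(1)$ in the bi-isotonic model;*
- *$\Theta(\log d/\log\log d)$ in the isotonic model.*

**Proof** For $r\le\log d$ and $d$ large, $\psi\le\log^3d$. By Theorem 1, it suffices that the exponent of $n\lambda$ be at most $\log\log d/\log d$. By Theorem 2, this exponent must be $O(\log\log d/\log d)$. ∎

### 3.2. Recovering the Labels without Iterating

**Theorem 4** *Let $M$ be isotonic. With probability at least $1-\delta$, the two-vote procedure of Section 4 satisfies $\mathcal L(\hat x)\le\log^C(d/\delta)\,d/\lambda$.*

The procedure uses three matrix-vector products and one sort. Unlike **ISV**, it labels every task and does not certify its labels.

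## 4. A Procedure with Two Votes

### 4.1. Description

Take $T=2$ in the definition of $\psi$, and let $b=\psi^{C_0}\sqrt{n\lambda}$ for a large numerical constant $C_0$. Let $\operatorname{clip}$ be the projection onto $[-3b,3b]$. No subsampling is used.

1. Compute $Z_k=\sum_iY_{ik}$. If $|Z_k|>b$, set $\hat x_k=\operatorname{sign}(Z_k)$.
2. Sort the workers by decreasing score $\sum_kY_{ik}\operatorname{clip}(Z_k)$, and set $w_i=1/\sqrt{\operatorname{rank}(i)}$.
3. Give each remaining task the sign of $\langle w,Y_k\rangle$.

Ties are broken arbitrarily.

### 4.2. Related Algorithms and Techniques

Spectral weights appear in Ghosh et al. (2011). Judging workers by their agreement with an aggregate is also classical (Dekel and Shamir, 2009; Karger et al., 2011; Li and Yu, 2014). The WAN step of Shah et al. (2020) selects one window of top workers, whereas our weights cover all window sizes at once.

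Simchowitz et al. (2018) bound from below the number of matrix-vector products needed to find an eigenvector. Our question is different, since exact singular vectors are given at each step.

Blocks of geometrically growing sizes are a standard device for the monotone cone; see Wei et al. (2019). Inequality (2) below sharpens an observation of Pilliat (2025). Lemma 6 is an elementary isotropic resolvent estimate, in the spirit of Knowles and Yin (2013).

## Appendix A. Proof of the Upper Bound (Theorem 1)

### A.1. Conventions and High Probability Events

These conventions apply to all the appendices. By flipping columns and relabeling rows, we assume that $x^*=(1,\dots,1)$ and that the columns of $M$ are nonincreasing.

We write $x\lesssim y$ if $x\le\psi^Cy$, and $\tilde O(y)$ for a quantity whose norm is $\lesssim y$. We set $K=\lceil\psi^{C_1}\rceil$, where the numerical constant $C_1$ is chosen last. The exponents hidden in $\lesssim$ never depend on $C_1$.

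An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $(\delta/dT)^{10}$. We use fewer than $100(dT)^4$ such events, so they all hold with probability at least $1-\delta$.

We may assume that $|E_{ik}|\lesssim1$. Indeed, take the union of $\{|E_{ik}|>10\psi\}$ and an independent event of probability $(\delta/dT)^{12}$. On this union, replace $E_{ik}$ by its conditional mean. The new variable is centered, bounded by $10\psi+1$, and 1-sub-Gaussian by Jensen's inequality. W.o.p., no entry is changed.

We use two concentration inequalities.

- **Bernstein** (Tropp, 2012). Let $X_j$ be independent centered matrices with dimensions at most $2d$ and $\|X_j\|\le b$. Let $\nu$ bound $\|\sum\mathbb EX_jX_j^T\|$ and $\|\sum\mathbb EX_j^TX_j\|$. Then $\mathbb P(\|\sum X_j\|\ge u)\le4d\exp(-u^2/(2\nu+bu))$. In particular, a sum of independent variables in $[0,b]$, with total mean $\mu$, lies w.o.p. between $\mu/2-\tilde O(b)$ and $2\mu+\tilde O(b)$.
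- **Convex concentration** (Wainwright, 2019, Theorem 3.24). A convex $\ell$-Lipschitz function of independent variables in $[-b,b]$ deviates from its mean by more than $u$ with probability at most $2\exp(-u^2/(Cb^2\ell^2))$.

Set
$$\beta=(\lambda_0d)^{-1/2},\qquad W^{(\tau)}=\beta Y^{(\tau)},\qquad A=\mathbb EW^{(\tau)}=\sqrt{\lambda_0/d}\,M,\qquad m_k=\sqrt{\lambda_0}\,M_k.$$
Note that $\beta\lesssim1$. Let $\mathcal F_\tau$ be generated by the first $\tau$ subsamples. Given $\mathcal F_{\tau-1}$, the entries of subsample $\tau$ are independent, and $B_{ik}^{(\tau)}$ has mean $\lambda_0\omega_{ik}^{(\tau)}$, where
$$\omega^{(\tau)}_{ik}=\frac{\mathbf 1\{(i,k)\text{ is in no earlier subsample}\}}{1-(\tau-1)\lambda_0}\in[0,T].$$
Unconditionally, $\omega^{(\tau)}$ has independent entries of mean one. Bernstein's inequality gives, w.o.p.,
$$\|W^{(\tau)}-A\|\lesssim1,\qquad\|\omega^{(\tau)}\odot A-A\|\lesssim1,\qquad\sum_iB_{ik}^{(\tau)}\lesssim n\lambda.\tag{1}$$

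Let $A_t$ and $W_t$ be $A$ and $W^{(2t-1)}$ with the columns outside $Q_t$ set to zero. The norms $\sigma_t=\|A_t\|$ are nonincreasing and at most $\sqrt{n\lambda_0}\le1/\beta$. Since $u_i^TA_t$ dominates $\sqrt i$ times row $i$ of $A_t$, that row has squared norm at most $\sigma_t^2/i$. Hence
$$\|A_t\|_F^2\le\sigma_t^2\log(en).\tag{2}$$

A vote at step $t$ equals $S_k+\xi_k$, where
$$S_k=\sum_iw_iB^{(2t)}_{ik}M_{ik},\qquad\xi_k=\sum_iw_iB_{ik}^{(2t)}E_{ik}.$$
Given $\mathcal F_{2t-1}$ and $B^{(2t)}$, the noise $\xi_k$ is sub-Gaussian with variance proxy $V_k$. As $S_k\ge0$, a wrong label is assigned with total probability at most $rqde^{-L}=\delta/2$. Outside this event,
$$\mathcal L(\hat x)=\frac d{\lambda_0}\|A_{r+1}\|_F^2=\frac1{\lambda_0}\sum_{k\in Q_{r+1}}\|m_k\|^2.\tag{3}$$

Now condition on $\mathcal F_{2t-1}$. Since $w_i^2\le\lambda_0$ and $\|w\|\le1$, w.o.p. $V_k\lesssim\lambda_0$ and $|\xi_k|\lesssim\sqrt{\lambda_0}$. The sum $S_k$ has terms in $[0,\sqrt{\lambda_0}]$ and mean $\sqrt{\lambda_0}\langle w,\omega_k^{(2t)}\odot m_k\rangle$. Therefore, w.o.p.,
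$$\langle w,\omega^{(2t)}_k\odot m_k\rangle\ge K^{1/4}\quad\Longrightarrow\quad k\notin Q_{t+1}.\tag{4}$$
Moreover, every $k\in Q_{t+1}$ has $|\langle w,W_k^{(2t)}\rangle|\lesssim d^{-1/2}$. With (1), this gives
$$\|w^TA_{t+1}\|\lesssim1.\tag{5}$$

The next lemma, proved in Appendix B, needs no spectral gap. Absolute values of vectors are taken coordinatewise.

**Lemma 5** *Let $H$ be a fixed nonnegative $n\times d$ matrix with $\sigma=\|H\|\in[K/2,2/\beta]$ and $\|H\|_F\lesssim\sigma$. Let $N$ have independent centered entries with $|N_{ik}|\lesssim\beta$, whose variances sum to $\tilde O(1)$ along each row and column. Let $(v,y)$ be a leading singular pair of $H+N$, and fix $a\in\mathbb R_+^n$. W.o.p.,*

*(i) $|v|=H|y|/\sigma+\tilde O(1/\sigma)$;*

*(ii) there is $\bar y\ge0$ with $\bar y=|y|+\tilde O(1/\sigma)$ and*
$$\langle a,|v|\rangle\ge\frac{a^TH\bar y}{2\sigma}-\tilde O(\sqrt\beta\,\|a\|).$$

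Write $\sigma_*=\sigma_{r+1}$. If $\sigma_*<K$, the theorem follows from (2) and (3). We assume from now on that $\sigma_*\ge K$, and we use only the leading singular vector of each step.

### A.2. The Isotonic and Rank-One Models

Condition on $\mathcal F_{2t-2}$ and apply Lemma 5 with $H=\omega^{(2t-1)}\odot A_t$ and $N=W_t-H$. The assumptions on $H$ follow from (1) and (2), and the entries of $N$ have variance at most $2T/d$. Since $\|H-A_t\|\lesssim1$, part (i) gives
$$|v|=p_t+\tilde O(1/\sigma_t),\qquad p_t:=A_t|y|/\sigma_t.$$
The vector $p_t$ is nonnegative and nonincreasing, with $\|p_t\|\ge1/2$ and $\|p_t\|_\infty\le\sqrt{\lambda_0}/\sigma_*$. Define $p_{r+1}$ by the same formula from a leading right singular vector of $A_{r+1}$. It has the same properties.

Truncation at $\sqrt{\lambda_0}$ is 1-Lipschitz and fixes $p_t$, so $w=p_t+\tilde O(1/\sigma_t)$. Thus (5) yields $\|p_t^TA_{t+1}\|\lesssim1$, and hence
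$$\langle p_t,p_{t'}\rangle\lesssim1/\sigma_*\qquad\text{for }t<t'\le r+1.\tag{6}$$
If $M$ has rank one, the $p_t$ are proportional. Then (6) gives $\sigma_*\lesssim1$, as required.

In general, $\sum_{i\le n}1/i\le\log(en)$ provides an index $j_t$ with $j_t\,p_t(j_t)^2\ge1/(4\log(en))$. Consequently,
$$p_t\ge\frac{u_{j_t}}{2\sqrt{\log(en)}}\qquad\text{and}\qquad j_t\gtrsim\sigma_*^2/\lambda_0.$$
By (6), the larger of any two of these indices is at least $\sigma_*^2/\psi^C$ times the smaller. All $r+1$ of them are at most $n$, so
$$(\sigma_*^2/\psi^C)^{r+1}\le n\lambda_0.$$
We conclude with (2) and (3).

### A.3. The Bi-Isotonic Model

Let $\rho_1=n\lambda$ and $\rho_{t+1}=\min(K\sqrt{\rho_t},n\lambda)$. We show by induction that $\|m_k\|^2\le\rho_t$ for all $k\in Q_t$. Since $\rho_{r+1}\le K^2(n\lambda)^{2^{-r}}$, the theorem then follows from (3).

The case $t=1$ is clear. Suppose that $k\in Q_t$ has $\|m_k\|^2>\rho_{t+1}$, which forces $\rho_{t+1}=K\sqrt{\rho_t}$. Consider the polygonal line joining $0$ and all the columns $m_l$ in increasing order, and let $m^*$ be its point of squared norm $\rho_{t+1}$. This deterministic vector is comparable with every column, and $m^*\le m_k$.

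Condition on $\mathcal F_{2t-2}$ and on column $k$ of $B^{(2t-1)}$. This fixes the vector $a=\omega_k^{(2t)}\odot m^*$. Let $H$ be the conditional mean of $W_t$. For $l\in Q_t\setminus\{k\}$, its column is $H_l=\omega_l^{(2t-1)}\odot m_l/\sqrt d$. By (1), column $k$ has norm $\tilde O(1)$, and its conditional variances sum to $\tilde O(1)$. So $\|H-A_t\|\lesssim1$ and Lemma 5 applies.

Call $l\in Q_t\setminus\{k\}$ *strong* if $\|m_l\|\ge K/(16T)$. For such $l$, comparability and the bound $\|m_l\|\le\sqrt{\rho_t}$ give
$$\langle m^*,m_l\rangle\ge\min(\|m^*\|^2,\|m_l\|^2)\ge\frac{K\|m_l\|}{16T}.$$
Unconditionally, $\langle a,\omega_l^{(2t-1)}\odot m_l\rangle$ is a sum of independent terms in $[0,T^2]$, with mean $\langle m^*,m_l\rangle\gtrsim K^2$. W.o.p. it is at least half its mean, so $\langle a,H_l\rangle\gtrsim K\|H_l\|$.

The columns of $H$ that are not strong have total Frobenius norm at most $K/8\le\sigma_t/8$. Also, $\|\bar y\|\le2$ and $\|H\bar y\|\ge\|Hy\|-\tilde O(1)\ge\sigma_t/2$. The triangle inequality gives
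$$\sum_{l\text{ strong}}\|H_l\|\,\bar y_l\ge\sigma_t/4,$$
and therefore $a^TH\bar y\gtrsim K\sigma_t$.

Since $\rho_t\le\lambda d$, we have $\sqrt\beta\,\|a\|\lesssim\sqrt K$. Lemma 5(ii) now shows that $\langle a,|v|\rangle\gtrsim K$. Finally, $|v_i|-w_i\le v_i^2/\sqrt{\lambda_0}$ and $a_i\le T\sqrt{\lambda_0}$, so
$$\langle w,\omega_k^{(2t)}\odot m_k\rangle\ge\langle a,|v|\rangle-T\ge K^{1/4}.$$
By (4), task $k$ is labeled at step $t$. This completes the induction. ∎

## Appendix B. Proof of Lemma 5

Set
$$\mathcal H=\begin{pmatrix}0&H\\H^T&0\end{pmatrix},\qquad\mathcal N=\begin{pmatrix}0&N\\N^T&0\end{pmatrix},\qquad\eta=\frac\beta\sigma\le\frac2{\sigma^2}.$$
For $s\in[\sigma/2,2\sigma]$, write $G=(I-\mathcal N/s)^{-1}$.

### B.1. The Resolvent of the Noise

**Lemma 6** *Fix a numerical constant $c$ (before $C_1$). For each such $s$, there is a deterministic diagonal matrix $\Lambda=I+\tilde O(1/\sigma)$ with the following property. For fixed unit vectors $e,e'$, with probability at least $1-\exp(-\psi^c)$,*
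$$|e^T(G-\Lambda)e'|\lesssim\eta.$$

**Proof** By polarization, we may take $e'=e$. On the convex set $\mathcal D=\{\|\mathcal N\|\le s/2\}$, the map $\mathcal N\mapsto e^TGe$ is convex and $4/s$-Lipschitz for the Frobenius norm. The supremum $f$ of its tangent affine maps extends it to all symmetric matrices, with the same two properties. Convex concentration gives $f=\mathbb Ef+\tilde O(\eta)$ with the required probability.

Let $P=\sum_{k=0}^{k_0}(\mathcal N/s)^k$ with $k_0=\lceil10\psi\rceil$. On $\mathcal D$, we have $\|G-P\|\le2^{-k_0}\le\eta$. Both $|f|$ and $\|P\|$ are always at most $\exp(\psi^C)$, while Bernstein's inequality gives $\mathbb P(\mathcal D^c)\le\exp(-K/\psi^C)$. Thus $\mathbb Ef=e^T(\mathbb EP)e+\tilde O(\eta)$. Let $\Lambda$ be the diagonal part of $\mathbb EP$.

Expand a row of $\mathbb E\mathcal N^k$ as a sum over walks of length $k$. Only walks that use each of their edges at least twice contribute. There are at most $(k+1)^k$ patterns of coincidences among the vertices of a walk.

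If a walk discovers $j$ new vertices, its $j$ discovery edges form a tree. Keep two factors for each of these edges, and bound the other $k-2j$ factors by $\psi^C\beta$. Summing the variances from the leaves to the root shows that a pattern contributes at most $\psi^{Ck}\beta^{k-2j}$ in absolute value. When $k=2j$, each edge is used exactly twice, so the walk is closed and contributes only to the diagonal.

For $1\le k\le k_0$, the absolute row sums of $\mathbb E\mathcal N^k$ are therefore at most $\psi^{Ck}$, and those of its off-diagonal part are at most $\beta\psi^{Ck}$. These matrices are symmetric, so the same bounds hold in operator norm. Summing over $k$ gives $\Lambda=I+\tilde O(1/s)$ and $\mathbb EP-\Lambda=\tilde O(\beta/s)$. ∎

### B.2. A Perron–Frobenius Argument

**Step 1: Uniform estimates.** For each $s\in\eta\mathbb Z\cap[\sigma/2,2\sigma]$, define the deterministic nonnegative matrices $F=\mathcal H/s$ and $D=\Lambda^{1/2}F\Lambda^{1/2}$. Both have Frobenius norm $\tilde O(1)$. The eigenvectors of $D$ with eigenvalue at least $1/2$ thus span a space $U$ of dimension $\tilde O(1)$. Choose an $\eta$-net of the ball of radius 2 in $U$, with at most $\exp(\psi^C)$ points.

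Extend $a$ by zeros to $\mathbb R^{n+d}$. Apply Lemma 6 to the eigenvectors of $F$, and to the vectors $\chi\odot a$, where $\chi$ is the sign vector of a net point. Expanding $F$ in its eigenbasis gives, w.o.p. and for all these $s$ and $\chi$,
$$\|F(G-\Lambda)F\|\lesssim\eta,\qquad\|F(G-\Lambda)(\chi\odot a)\|\lesssim\eta\|a\|.\tag{7}$$
Also, $\|\mathcal N\|\lesssim1$ w.o.p., so $G=I+\tilde O(1/\sigma)$.

From now on, $s$ is the least grid point with $s\ge\|H+N\|$, so that $s=\sigma+\tilde O(1)$. With $z=(v,y)/\sqrt2$,
$$G^{-1}-F\succeq0,\qquad z=GFz+\tilde O(\eta).\tag{8}$$

**Step 2: The norm of $D$.** Since $D$ is nonnegative, $\theta=\|D\|$ is one of its eigenvalues. Choose $\phi$ with $\Lambda F\phi=\theta\phi$ and $\phi^T\Lambda^{-1}\phi=1$, so that $\phi^TF\phi=\theta$.

Put $z'=GF\phi=\theta\phi+e$. Then $\|e\|\lesssim1$, and $\|Fe\|\lesssim\eta$ by (7). From (8),
$$0\le z'^T(G^{-1}-F)z'=\phi^TFz'-z'^TFz'=\theta^2-\theta^3+\tilde O(\eta).$$
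Hence $\theta':=\max(\theta,1)=1+\tilde O(\eta)$.

**Step 3: Taking absolute values.** Let $\bar z=\Lambda Fz$ and $\zeta=\Lambda^{-1/2}\bar z$. By (7) and (8), $z-\bar z=\tilde O(1/\sigma)$ and $F(z-\bar z)=\tilde O(\eta)$. Thus $(I-D)\zeta=\tilde O(\eta)$. As $D$ is nonnegative,
$$|\zeta|^T(\theta'I-D)|\zeta|\le\zeta^T(\theta'I-D)\zeta\lesssim\eta.$$
Since $0\preceq\theta'I-D\preceq2\theta'I$, it follows that $(I-D)|\zeta|=\tilde O(\sqrt\eta)$. Equivalently,
$$|\bar z|=\Lambda F|\bar z|+\tilde O(\sqrt\eta).\tag{9}$$
We have $\sqrt\eta\lesssim1/\sigma$. Replacing $\bar z$, $\Lambda$ and $s$ by $z$, $I$ and $\sigma$ in (9) proves (i).

**Step 4: Testing against $a$.** Since $(I-D)\zeta=\tilde O(\eta)$, the vector $\zeta$ is within $\tilde O(\eta)$ of $U$, and hence of a net point. The sign vector $\chi$ of that point satisfies $\chi\odot\bar z=|\bar z|+\tilde O(\eta)$. By (7), (8) and (9),
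$$\langle a,|z|\rangle\ge\langle\chi\odot a,z\rangle=\langle a,|\bar z|\rangle+\tilde O(\eta\|a\|)=a^T\Lambda F|\bar z|+\tilde O(\sqrt\eta\,\|a\|).$$
The diagonal entries of $\Lambda/s$ are at least $1/(2\sigma)$, and $\eta\le\beta$. This proves (ii), with $\bar y$ the last $d$ coordinates of $\sqrt2\,|\bar z|$. ∎

## Appendix C. Proof of Theorem 4

W.o.p., $|Z_k-\lambda\|M_k\|_1|\le b$ for every $k$. The first vote then makes no error, and it labels every task outside $\mathcal K=\{k:\lambda\|M_k\|_1\le2b\}$.

**Step 1: The scores.** Let $c_k=\lambda+\mathbb E\operatorname{clip}(Z_k)$. By the Cauchy–Schwarz inequality, the deviations of $Z_k$ that exceed $b$ contribute at most $\lambda$ in expectation. Since $\operatorname{clip}$ is nondecreasing,
$$c_k\ge\min(\lambda\|M_k\|_1,2b).$$
Since it is 1-Lipschitz, $|\operatorname{Cov}(Y_{ik},\operatorname{clip}(Z_k))|\le\operatorname{Var}(Y_{ik})\le2\lambda$.

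The score of worker $i$ is a sum of $d$ independent terms, each of size $\tilde O(b)$ and variance at most $18\lambda b^2$. As $1/\lambda\le n\le d$, it equals, w.o.p.,
$$\lambda\sum_kM_{ik}c_k+\tilde O(\lambda d).$$
Consequently, if $i<j$ and some worker $i'\ge j$ is ranked before $i$, then
$$\sum_{k\in\mathcal K}(M_{ik}-M_{jk})\|M_k\|_1\lesssim d/\lambda.\tag{10}$$

**Step 2: The weights.** For $j$ a power of two, call $i\in[j,2j)$ *misplaced* if $\operatorname{rank}(i)\ge8j$. Some worker $i'\ge8j$ is then ranked before $i$. Define
$$e_k=\sum_j\ \sum_{i\in[j,2j)\text{ misplaced}}(M_{ik}-M_{8j,k})^2.$$
Applying (10) to row $8j$ and to the best misplaced worker of each block gives $\sum_{k\in\mathcal K}e_k\lesssim d/\lambda$.

The misplaced workers contribute to $\|M_k\|^2$ at most
$$2e_k+\sum_{j:\,8j\le n}2jM_{8j,k}^2\le2e_k+\tfrac12\|M_k\|^2.$$
Every other worker satisfies $M_{ik}\le\|M_k\|/\sqrt i\le\sqrt8\,w_i\|M_k\|$. Together, these contribute at most
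$$\sqrt8\,\|M_k\|\langle w,M_k\rangle\le\tfrac14\|M_k\|^2+8\langle w,M_k\rangle^2.$$
Hence $\|M_k\|^2\le8e_k+32\langle w,M_k\rangle^2$.

**Step 3: The second vote.** An error on task $k$ requires $\lambda\langle w,M_k\rangle\le|\langle w,Y_k-\lambda M_k\rangle|$. Therefore
$$\mathcal L(\hat x)\le8\sum_{k\in\mathcal K}e_k+\frac{32}{\lambda^2}\|w\|^2\,\|Y-\lambda M\|^2.$$
We conclude with $\|w\|^2\le\log(en)$ and the Bernstein bound $\|Y-\lambda M\|^2\lesssim\lambda d$. ∎

## Appendix D. Proof of the Lower Bound (Theorem 2)

Set $\varepsilon=K^{-1/2}$. Call a vote on task $k$ *weak* if $S_k\le\sqrt{V_k}/(10\sqrt L)$. By the sub-Gaussian tail bound, a weak vote is significant with conditional probability at most $3e^{-L}$. So, outside an event of probability $3\delta/2$, no weak vote assigns a label. Note that $S_k\lesssim\varepsilon\sqrt{V_k}$ implies that the vote is weak.

### D.1. The Matrices

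In the isotonic and bi-isotonic cases, respectively, let
$$R=\lfloor(n\lambda)^{1/(r+1)}\kappa^{-r}K^{-2}\rfloor\qquad\text{and}\qquad R=\lfloor(n\lambda)^{2^{-r}}K^{-2}\rfloor.$$

If $R<K$, take $M$ constant and equal to $(Kn\lambda)^{-1/2}$. By the Cauchy–Schwarz inequality and (1), every vote is weak. The loss is then $d/(K\lambda)$, which suffices. We assume from now on that $R\ge K$.

Set $R_{r+1}=R$ and $j_{r+1}=\lceil KR/\lambda_0\rceil$. For $t=r,\dots,1$, define
$$\begin{aligned}\text{isotonic case:}&\quad R_t=\kappa^2R_{t+1},&&j_t=KR_t\,j_{t+1};\\ \text{bi-isotonic case:}&\quad R_t=KR_{t+1}^2,&&j_t=KR_{t+1}\,j_{t+1}.\end{aligned}$$
Then $\lambda_0j_1$ is at most $2(KR\kappa^r)^{r+1}$ in the first case and $2(KR)^{2^r}$ in the second. Both bounds are at most $2n\lambda/K^2$. In both cases, therefore,
$$R_t\ge\kappa^2R_{t+1},\qquad j_t\ge KR_{t+1}j_{t+1},\qquad\lambda_0j_t\ge KR_t,\qquad j_1\le n/K.\tag{11}$$

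For $t\le r+1$, we create
$$d_t=(2r+3-t)\,q\,\Big\lfloor\frac d{2q(r+1)^2}\Big\rfloor$$
tasks of *type $t$*. Since $d\ge j_1\ge K^2q$, we have
$$\sum_td_t\le d,\qquad d_t\ge\frac d{4(r+1)},\qquad\frac{d_{t+1}}{d_t}\le1-\frac1{2r+2}.$$
Let $h_t=\sqrt{R_t/(\lambda_0j_t)}\le\varepsilon$. For $t\le r$, let $b_t=\lfloor j_t/(100q)\rfloor$, so that $b_t\ge j_t/(200q)\ge K/\lambda_0$. The columns of $M$ are as follows.

- For $t\le r$, each vector $h_t\mathbf 1_{[j_t-lb_t]}$, $0\le l<q$, is the column of $d_t/q$ tasks of type $t$.
- Tasks of type $r+1$ have column $h_{r+1}\mathbf 1_{[j_{r+1}]}$.
- All other columns are zero.

This matrix is isotonic. In the second construction, all the $h_t$ are equal, so it is bi-isotonic and takes two values.

For $t\le r$, the endpoints $j_t-lb_t$ cut $[j_t]$ into $q$ *bands* of length at least $b_t$. The first band has length at least $0.99j_t$. W.o.p., every column of every $\omega^{(\tau)}$ has average at least $1/2$ on every band.

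### D.2. The Singular Vectors Ignore the Later Types

We prove by induction that step $t$ labels exactly the tasks of type $t$. Under the induction hypothesis, $Q_t$ is a deterministic set. Write $A_t=A^\circ+A'$, where $A^\circ$ holds the columns of type $t$ and $A'$ those of later types. Let
$$N=W_t-A_t,\qquad J=[j_1],\qquad J'=[j_{t+1}],\qquad\mu=\frac{d_tR_t}{d\kappa^2}\gtrsim R_{t+1}.$$

**Step 1: Singular values.** The $q$-th singular value of $A^\circ$ is at least $\sqrt\mu$. This is an equality for $q=1$. For $q>1$, it follows from
$$\Big\|\sum_lc_l\mathbf 1_{[j_t-lb_t]}\Big\|^2\ge b_t\sum_l(c_0+\dots+c_l)^2\ge\frac{b_t}4\|c\|^2.$$

A task of type $t'$ has $0\le m_k\le\sqrt{R_{t'}}\,u_{j_{t'}}$. By (11), the vectors $u_{j_{t'}}$ have pairwise inner products at most $1/K$. Hence
$$\|A'\|^2\le\frac{d_{t+1}R_{t+1}}d\Big(1+\frac rK\Big)\le\Big(1-\frac1{4r+4}\Big)\mu.$$
Let $(v,y,s)$ be one of the $q$ leading singular triples of $W_t$. By (1), $s\ge\sqrt\mu-\tilde O(1)$. Thus
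$$\frac1s\lesssim R_{t+1}^{-1/2}\le\varepsilon,\qquad\frac{\|A'\|^2}{s^2}\le1-\frac1{8r+8}.\tag{12}$$

**Step 2: The noise.** Let $\Pi$ be the orthogonal projection onto the span of the rows of $A^\circ$ and $A'$. Its rank is at most $2j_1\le2d/K$. A subscript $J$ means that rows outside $J$ are set to zero. The entries of $N$ have variance at most $2/d$, and $\beta\le\varepsilon$. Bernstein's inequality therefore gives $\|N_J\Pi\|\lesssim\varepsilon$ w.o.p.

The equations $sv=W_ty$ and $sy=W_t^Tv$ show that $v_{J^c}$ and $(I-\Pi)y$ have norm at most $\|N\|/s\lesssim\varepsilon$. It follows that
$$\|(Ny)_J\|\lesssim\varepsilon,\qquad\|\Pi N^Tv\|\lesssim\varepsilon.$$
Put $g=A^\circ y/s$. Using $A'\Pi=A'$ and $A'(A^\circ)^T=0$, we obtain
$$v_J=g+\frac{A'A'^Tv}{s^2}+\tilde O(\varepsilon/s).\tag{13}$$

**Step 3: The best workers.** By (13), $\|g\|\le3$. The vector $g$ is supported on $[j_t]$ and constant on each band, and $J'$ lies in the first band. Therefore
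$$\|g_{J'}\|\le3\sqrt{2j_{t+1}/j_t}\lesssim\varepsilon/\sqrt{R_{t+1}}.$$
Now restrict (13) to $J'$. Since $A'^Tv=A'^Tv_{J'}$, the second bound of (12) lets us absorb the middle term into the left-hand side. We conclude that
$$\|v_{J'}\|\lesssim\varepsilon/\sqrt{R_{t+1}},\qquad\|v-g\|\lesssim\varepsilon.\tag{14}$$

### D.3. Each Step Labels One Type

By (14), $\|g\|\in[0.9,1.1]$. Hence $g_i^2\le2/b_t\le2\lambda_0/K$, and $w=|g|+\tilde O(\varepsilon)$. We condition on $\mathcal F_{2t-1}$ and write $\omega=\omega^{(2t)}$.

**Tasks of later types, and zero columns.** Let $w'=w\wedge|g|$. The band averages of $\omega$ give $\sum_i\omega_{ik}g_i^2\ge0.4$, so $\sum_i\omega_{ik}w_i'^2\ge1/4$. Since $w_i'^2\le2\lambda_0/K$, we have, w.o.p.,
$$V_k\ge\sum_iw_i'^2B_{ik}^{(2t)}\ge\lambda_0/10.$$
By (14), the sum $S_k$ has mean at most $T\sqrt{\lambda_0R_{t+1}}\,\|v_{J'}\|\lesssim\varepsilon\sqrt{\lambda_0}$. Its terms are at most $\varepsilon\sqrt{\lambda_0}$. Hence $S_k\lesssim\varepsilon\sqrt{V_k}$ w.o.p. All $q$ votes on task $k$ are weak, and it remains unlabeled.

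**Tasks of type $t$.** Let $v$ be the leading singular vector. Testing with $u_{j_t}$ gives $\|A^\circ\|\ge0.99\sqrt{d_tR_t/d}$. Moreover, $\|v^TA_t\|\ge\|A^\circ\|-2\|N\|$, and $\|v^TA'\|\lesssim\varepsilon$ by (14). Some task of type $t$ thus has $|\langle v,m_k\rangle|\ge0.9\sqrt{R_t}$.

Any two vectors $m_k$ of this type differ by at most $0.1\sqrt{R_t}$ in norm. So $\langle|g|,m_k\rangle\ge0.7\sqrt{R_t}$ for all of them. Both $|g|$ and $m_k$ are constant on the bands, which gives
$$\langle w,\omega_k\odot m_k\rangle\ge\big(0.35-\tilde O(\varepsilon)\big)\sqrt{R_t}\ge K^{1/4}.$$
By (4), all these tasks are labeled. This completes the induction.

**Conclusion.** With probability at least $1-3\delta$, no task of type $r+1$ is labeled, and
$$\mathcal L(\hat x)\ge\frac{d_{r+1}R}{\lambda_0}\ge\frac{dR}{4\lambda}.$$
Substituting the value of $R$ proves Theorem 2. ∎

Finally, suppose that $q=1$ and that the noise is standard Gaussian. Whether the last vote is weak is determined by $\mathcal F_{2r-1}$ and $B^{(2r)}$. Given these, the sign of a weak vote is incorrect with probability at least $\mathbb P(\mathcal N(0,1)\le-0.1)>0.4$. Using this sign on the remaining tasks therefore changes the lower bound, in expectation, by only a constant factor.
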